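# THE SHARP METASTABLE WINDOW OF THE STRUCTURAL ENTROPY SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing structural entropy (SE) on the $k$-step operator of a Markov chain gives a partition at every lag $k$. At which lags is it the metastable partition? The existing answer is a sketched perturbation argument whose window shrinks with the number of states $n$: it opens after order $\ln n$ internal relaxation times and closes by order $1/(n\varepsilon)$, where $\varepsilon$ is the coupling. We determine the worst-case window, with complete proofs and explicit constants, for reversible and non-reversible chains. For $r\ge3$ equal blocks with uniform stationary law and internal relaxation time $\tau$, the metastable partition is the unique global optimizer from $\tau\ln(\log n/\log r)+O(\tau)$ until order $1/(\varepsilon\log r)$. The closing time does not depend on $n$. For separated scales and block volumes $V_b\le1/32$, the window lasts until $\min_b 1/(\phi_b\log_2(1/V_b))$, where $\phi_b$ is the conductance of block $b$. One family of chains shows that both endpoints are optimal, including their leading constants. We also prove an exact aggregation result: for blocks of comparable size, no optimizer splits a block up to lags of order $1/\varepsilon$. The method extends to hierarchies of any depth and to a single metastable set in an otherwise arbitrary chain.

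## 1 INTRODUCTION

Anyone who clusters a transition graph must first choose a lag. At a short lag the clusters reflect dwell and local motion, and at a long lag distinct metastable regions merge. Which lags return the metastable regions exactly?

Anonymous (2026) posed this question for structural entropy. Their Theorem 1 treats nearly uncoupled chains whose blocks have stationary volume below $\frac12$. It compares $P^k$, row by row, with an ideal operator that equilibrates inside blocks and never leaks. The ideal problem is solved exactly and the perturbation step is sketched. The permitted error is set by the cost of misplacing one state, so it is below $1/n$ (Remark 1). The guarantee therefore vanishes as states are added at a fixed separation of scales.

We show that most of this dependence on $n$ can be removed, and we identify the part that cannot. Our proof compares the gain and the cost of splitting a block at the scale of the pieces involved, and then treats mergers separately. The contributions are:

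**(1) A sharp window.** Theorem 1 replaces the factor $\ln(1/\pi_{\min})$ in the opening time by $\ln\ln(1/\pi_{\min})$ and removes $\pi_{\min}$ from the closing time (Table 1).

**(2) Exact aggregation.** On a range that can extend well past the first merger, every optimal module is a union of blocks. The $n$-state problem then reduces without error to an $r$-state problem.

**(3) Hierarchies and single blocks.** Corollary 1 proves the multi-level statement with constants independent of the depth. Theorem 2 recovers one metastable set without assuming any structure in its complement.

**(4) Matching examples.** Neither leading constant can be improved, and a non-reversible chain needs control of leakage in both time directions (Section 4).

Table 1: Recovery window for $r\ge3$ equal blocks and uniform $\pi$. The constant 1 in our closing time holds for $r\ge32$ under the separation condition (7), and for $r\ge2^{17}$ without it. Otherwise it is replaced by a universal constant.

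| | opens | closes |
|---|---|---|
| Anonymous (2026), reversible blocks | order $\tau\ln n$ or later | order $1/(n\varepsilon)$ or earlier |
| Theorem 1 | $\tau\ln\frac{\log n}{\log r}+O(\tau)$ | $1/(\varepsilon\log_2r)$ |
| recovery can fail (Proposition 1) | up to $\tau\ln\frac{\log n}{\log r}$ | from $1/(\varepsilon(\log_2r-2))$ |

## 2 RELATED WORK

**Structural entropy.** The objective is due to Li and Pan (2016). Its $k$-step form, the identity (1), the threshold $V_b<\frac12$ and the recovery question come from Anonymous (2026), the closest earlier work. Lemma 1 strengthens an inequality used in the proof of their Lemma 4. We know of no other theorem on the recovery window of this objective.

**Nearly uncoupled chains.** Simon and Ando (1961) and Meyer (1989) bound the distance from $P^k$ to block equilibrium. Maggioni and Murphy (2019) and Murphy and Polk (2022) use Meyer's bound to obtain time windows for clustering by diffusion distances. We borrow from this theory the comparison with a closed chain on each block. We do not need the rows of $P^k$ to be near equilibrium.

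**Splitting and merging under other objectives.** Resolution limits are known for modularity (Fortunato and Barthélemy, 2007) and the map equation (Kawamoto and Rosvall, 2015). Louf, McDiarmid and Skerman (2023) determine when modularity splits a connected component. As in Lemma 3, they measure a split with shares $x_a$ by $1-\sum_ax_a^2$. Our blocks exchange flow with their complement, and the SE weight is unbounded on small modules.

**Mixing.** The relaxation time below is the non-asymptotic one used, for example, by Eberle and Lörler (2024). Lemma 4 is an $L^1$-to-$L^2$ iteration in the spirit of Nash inequalities (Diaconis and Saloff-Coste, 1996).

## 3 THE WINDOW OF THE STRUCTURAL ENTROPY SPECTRUM

### 3.1 Setup

Let $P$ be a stochastic matrix on $n$ states with a positive stationary distribution $\pi$. Its time reversal is $P^*(i,j)=\pi_jP(j,i)/\pi_i$. Inner products, means and $L^s$ norms are weighted by $\pi$. Fix a lag $k\ge1$ and put
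$$K=\tfrac12(P^k+P^{*k}),\qquad F(S,T)=\langle\mathbf 1_S,K\mathbf 1_T\rangle,\qquad \ell(v)=\log_2(1/v).$$
Then $F$ is symmetric and $F(a,a)=\Pr_\pi[X_0\in a,X_k\in a]$. By Lemma 1 of Anonymous (2026), the two-level SE of $P^k$ under a partition $\mathcal C$ is the entropy of $\pi$ minus the saving
$$\mathrm{SI}(k;\mathcal C)=\sum_{a\in\mathcal C}F(a,a)\,\ell(\pi(a)).\tag{1}$$
An *optimizer* maximizes (1) over all partitions, and $\mathrm{SI}^*(k)$ is the maximum.

For a nonempty set $b$, write $V_b=\pi(b)$, $L_b=\ell(V_b)$ and $\Lambda_b=\ell(\min_{i\in b}\pi_i)\ge L_b$. Thus $V_b<\frac12$ means $L_b>1$. We use three measures of leakage:
$$\alpha_b=\frac{F(b,b^c)}{V_b},\qquad \phi_b=\Pr_\pi[X_1\notin b\mid X_0\in b],\qquad \varepsilon_b=\max_{Q\in\{P,P^*\}}\|Q\mathbf 1_b-\mathbf 1_b\|_\infty .$$
They are the $k$-step escape probability, the conductance, and the largest one-step probability of crossing the boundary of $b$. A union bound over the $k$ steps, and telescoping of $Q^k\mathbf 1_b-\mathbf 1_b$, give
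$$\alpha_b\le k\phi_b\le k\varepsilon_b,\qquad F(b,T)\le k\varepsilon_b\,\pi(T)\quad(T\subseteq b^c).\tag{2}$$

**Definition 1** (internal relaxation time)**.** A *closure* of $b$ is a stochastic matrix $\bar P_b$ on $b$ that dominates $P|_{b\times b}$ entrywise and preserves $\pi|_b$. Given a closure, $\tau_b$ is the least $m\ge1$ such that $\|\bar P_b^mf\|_2\le\|f\|_2/e$ for all mean-zero $f$ on $b$.

A closure always exists: take $P(i,j)+P(i,b^c)\,\pi_jP^*(j,b^c)/(V_b\phi_b)$, omitting the second term if $\phi_b=0$. For reversible $P$ one may instead reject moves that leave $b$. Our results hold for any closures with $\tau_b<\infty$.

For a partition $R$ into $r$ blocks, let $\varepsilon,\phi,\tau,\Lambda$ be the maxima of $\varepsilon_b,\phi_b,\tau_b,\Lambda_b$. In particular $\Lambda=\log_2(1/\pi_{\min})$. Let $L_-$ and $L_+$ be the smallest and largest $L_b$, and let $V_{\min}=2^{-L_+}$.

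### 3.2 Splitting and merging

The five lemmas of this subsection are proved in Appendix A.

**Lemma 1** (splitting inequality)**.** *If finitely many numbers $x_a\in(0,1)$ sum to 1, then*
$$\sum_ax_a^2\log_2\frac1{x_a}\le\sum_ax_a(1-x_a)-\frac13\sum_{a:\,x_a\le1/64}x_a(1-x_a).$$

The next lemma says that a piece of a block carries nearly its proportional share of the block's flow. The error has the same factor $x(1-x)$ as the terms of Lemma 1, which is why no fixed margin is needed.

**Lemma 2** (loss of memory)**.** *Let $V_b<\frac12$, $m=\min(k,3\tau_b\Lambda_b)$ and $\xi=e^{-\lfloor k/\tau_b\rfloor}+6\varepsilon_bm$. For $S\subseteq b$, $T\subseteq b^c$ and $x=\pi(S)/V_b$,*
$$F(S,S)+2F(S,T)\le x^2F(b,b)+2xF(b,T)+\xi V_b\,x(1-x),\tag{3}$$
$$F(S,T)\le xF(b,T)+2\varepsilon_bm\,\pi(S).\tag{4}$$

Very small modules have a large weight $\ell$, so we introduce a capped objective. For $0<v_0<1$, let $w$ equal $\ell$ on $[v_0,1]$ and the tangent to $\ell$ at $v_0$ on $[0,v_0]$. Then $w$ is convex, decreasing and nonnegative, and $w\le\min(\ell,\ \ell(v_0)+\log_2e)$. For $\theta\ge0$ define
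$$G(a)=F(a,a)\,w(\pi(a))+\theta\,\pi(a)\,\mathbf 1\{\pi(a)<v_0\}.$$
With $v_0=\pi_{\min}/64$ and $\theta=0$, the sum $\sum_{a\in\mathcal C}G(a)$ is exactly $\mathrm{SI}(k;\mathcal C)$.

**Lemma 3** (cohesion)**.** *Let $V_b<\frac12$ and $v_0\le V_b/64$. Suppose that (3) holds with some $\xi\ge0$, that $F(b,T)\le\eta\,\pi(T)$ for all $T\subseteq b^c$, and that $w(\pi(a))\le M$ for every set $a$ meeting $b$. If*
$$\alpha_b(3L_b-1)+1.1\,\eta+\xi M+\Big(\frac{64}{63}\theta-\frac{1-\alpha_b}3\Big)_+<L_b-1,\tag{5}$$
*then every partition maximizing $\sum_aG(a)$ has $b$ inside one module.*

**Lemma 4** (small modules)**.** *Given a partition $R$, suppose that $k\ge2\tau$ and $k\varepsilon\le1/12$. Then every set $a$ of volume $v$ satisfies*
$$F(a,a)\le v\Big(1.6\,e^{-\lfloor k/\tau\rfloor}+2\sqrt{v/V_{\min}}\Big).$$

**Lemma 5** (merging threshold)**.** *If every block of $R$ satisfies $V_b<\frac12$ and $\alpha_bL_b<1$, then $\mathrm{SI}(k;R)>\mathrm{SI}(k;\mathcal C)$ for every strict coarsening $\mathcal C$ of $R$.*

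### 3.3 Main theorem: the sharp window

With the convention $1/0=\infty$, define
$$t_{\rm fast}=\tau\Big\lceil\ln\frac{12\Lambda}{L_--1}\Big\rceil,\qquad t_{\rm agg}=\frac{L_--1}{12\,\varepsilon\,(L_++5)},\qquad t_{\rm slow}=\min_{b\in R}\frac1{\phi_bL_b}.\tag{6}$$
We call the scales *separated* if
$$300\,\varepsilon\tau\Lambda^2\le L_--1.\tag{7}$$

**Theorem 1** (sharp metastable window)**.** *Let every block of $R$ have $V_b<\frac12$, and let $k\ge t_{\rm fast}$. Assume one of the following:*

- *(A) $k\le t_{\rm agg}$;*
- *(B) the scales are separated and $k\phi\le(L_--1)/(4L_-)$;*
- *(C) the scales are separated, every $V_b\le1/32$, and $k<t_{\rm slow}$.*

*Then:*

*(i) Every module of every optimizer is a union of blocks. The optimizers are therefore determined by the $r\times r$ matrix $(F(b,c))_{b,c\in R}$.*

*(ii) If $k<t_{\rm slow}$, then $R$ is the unique optimizer, and*
$$0\le\sum_bV_b\log_2\frac1{V_b}-\mathrm{SI}^*(k)\le\frac k{t_{\rm slow}}.$$

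The proof is in Appendix A. Lemmas 2–4 rule out splits and Lemma 5 rules out mergers.

Case (A) does not need (7), and its closing time $\min(t_{\rm agg},t_{\rm slow})$ involves neither $n$ nor $\pi_{\min}$. If $L_-\ge17$, this closing time is at least $1/(\varepsilon L_+)$. For $r\ge3$ equal blocks, $t_{\rm agg}$ is of order $1/\varepsilon$ uniformly in $r$. Part (i) can then outlast the first merger by a factor of order $\log r$.

**Remark 1** (comparison with the earlier window)**.** Anonymous (2026) take $P=P_0+\sigma E$, where $\|E\|_\infty\le1$ and $P_0$ has ergodic diagonal blocks with second eigenvalue modulus at most $\lambda_f$. Their window is
$$\frac{c_1\ln(1/\delta)}{1-\lambda_f}\le k\le\frac\delta{c_2\sigma},\qquad \delta<\frac\gamma{3\Lambda},$$
where $\gamma$ is the margin of the ideal problem. Unless the lightest state is itself a block, detaching it costs at most $2\pi_{\min}L_+$. Hence $\delta<\pi_{\min}\le1/n$.

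Theorem 1 covers this regime. Let $\sigma\to0$ with $P_0$ fixed and the volumes in a compact subset of $(0,\frac12)$. The closures converge to the blocks of $P_0$, and the laws $\pi(\cdot\mid b)$ converge to their stationary laws. So $\tau$ and $\Lambda$ stay bounded and $\varepsilon\le\sigma/\pi_{\min}\to0$, which gives (7). Since $\phi\le\sigma$, case (B) gives recovery up to $c/\sigma$, with $c$ depending only on the volumes. For reversible blocks, eventually $\tau\le\lceil1/(1-\lambda_f)\rceil$.

**Remark 2** (recovery can precede mixing)**.** Consider a bounded-degree chain with uniform $\pi$ and three equal, weakly coupled expander blocks. At $k=t_{\rm fast}=O(\ln\ln n)$, each row of $P^k$ is supported on $(\log n)^{O(1)}$ states. Its total variation distance from block equilibrium tends to 1, so row-wise closeness to the ideal operator cannot give this endpoint.

**Corollary 1** (hierarchies)**.** *Let $R_1,\dots,R_h$ be strictly coarsening partitions with all volumes below $\frac12$. Let $W_j$ be the set of lags at which Theorem 1(ii) applies to $R_j$. Then $R_j$ is the unique optimizer on $W_j$, and $W_i$ lies entirely before $W_j$ whenever $i<j$. If level $j$ has volumes at most $\frac14$ and its parameters satisfy*
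$$12\,\varepsilon\tau(L_++5)\lceil\ln(12\Lambda)\rceil\le1,$$
*then $W_j$ is nonempty.*

Lemma 3 examines one block at a time, so it also applies when no metastable partition exists.

**Theorem 2** (one metastable set)**.** *Let $b$ be any set with $0<V_b<\frac12$, and suppose that*
$$k\ge\tau_b\Big\lceil\ln\frac{12\Lambda_b}{L_b-1}\Big\rceil,\qquad k\varepsilon_b\le\frac{L_b-1}{7L_b},\qquad 15\,\varepsilon_b\Lambda_b\min(k,3\tau_b\Lambda_b)\le L_b-1.$$
*Then every optimizer has $b$ inside one module. If also $k\varepsilon_b(2L_b+1)\le1$, then $b$ is a module of every optimizer.*

The complement of $b$ may contain a block of volume above $\frac12$, a diffusive region, or blocks with unrelated timescales. Both results are proved in Appendix A.

## 4 EXAMPLES

### 4.1 Both endpoints are optimal

**Construction.** Fix an even $r\ge6$, integers $N\ge2$ and $\tau\ge1$, and $\varepsilon\in(0,\frac12]$. Let $\Sigma$ be the permutation matrix of a perfect matching on $r$ points, and let $J$ be the $N\times N$ averaging matrix. Put
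$$P=\big((1-\varepsilon)I+\varepsilon\Sigma\big)\otimes B,\qquad B=\lambda I+(1-\lambda)J,\qquad\lambda=e^{-1/\tau}.$$
Take $\pi$ uniform and let $R$ consist of the $r$ copies of the second factor. Then $B$ is a closure, $\tau_b=\tau$, $\varepsilon_b=\phi_b=\varepsilon$, $L_b=L:=\log_2r$ and $\Lambda=\log_2(rN)$.

**Proposition 1.** *For this chain, $R$ is not an optimizer when $1\le k\le\tau\ln(\Lambda/L)$ or when $k\ge1/(\varepsilon(L-2))$.*

*Proof.* Every block has $\alpha=\frac12(1-(1-2\varepsilon)^k)$, and $\mathrm{SI}(k;R)=(1-\alpha)L$. The partition into singletons saves more than $(1-\alpha)\lambda^k\Lambda$, so it beats $R$ in the first range. The partition into matched pairs of blocks saves $L-1$, so it beats $R$ exactly when $\alpha L>1$. Since $(1-2\varepsilon)^k<1/(1+2k\varepsilon)$, we have $\alpha>k\varepsilon/(1+2k\varepsilon)$. This is at least $1/L$ in the second range. □

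Here $t_{\rm fast}<\tau\ln(\Lambda/L)+5\tau$ and $t_{\rm slow}=1/(\varepsilon L)$. The opening time is thus optimal to within $5\tau$, and the closing time to within the factor $L/(L-2)$, which tends to 1. At $\alpha L=1$ the pairs tie with $R$, so the threshold in Lemma 5 is exact. The chain is reducible, but at any fixed lag the strict inequalities survive a sufficiently small teleport.

### 4.2 Backward leakage matters

**Proposition 2.** *Theorem 1 is false if $P^*$ is omitted from the definition of $\varepsilon_b$.*

*Proof.* Take states $1,2,3,z$ with masses $\frac25-\zeta,\frac25,\frac15,\zeta$, for small $\zeta>0$. State $i$ advances along the cycle $1\to2\to3\to z\to1$ with probability $\zeta/\pi_i$ and otherwise stays. Let $R=\{\{1,z\},\{2\},\{3\}\}$. Forward leakage is at most $5\zeta$. The closure of $\{1,z\}$ is reversible with second eigenvalue $-\zeta/\pi_1$, so $\tau=1$. The modified theorem would give recovery from $O(\ln\ln(1/\zeta))$ to order $1/\zeta$.

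Write $f_{ij}=\pi_iP^k(i,j)$ and let $k\zeta\le1$. Running the chain forward and backward from $z$ gives $f_{z1},f_{3z}=\zeta-O(k\zeta^2)$. Row $z$ and column $z$ each sum to $\zeta$, so $f_{1z},f_{z3},f_{zz}=O(k\zeta^2)$. Also $f_{11}=\frac25-O(k\zeta)$ and $f_{33}=\frac15-O(k\zeta)$. Moving $z$ to the module of state 3 changes SI by
$$f_{11}\log_2\frac{2/5}{2/5-\zeta}-f_{33}\log_2\frac{1/5+\zeta}{1/5}+\zeta\log_2\frac{2/5}{1/5+\zeta}+O(k\zeta^2)=\zeta+O(k\zeta^2).$$
So $R$ is not optimal at any $1\le k\le c/\zeta$, for an absolute constant $c>0$. □

## 5 LIMITATIONS

(i) The endpoints are sharp in the worst case. A particular chain may have a longer window. (ii) We do not claim optimality of the factor $L_-/L_+$ in $t_{\rm agg}$, the power $\Lambda^2$ in (7), or the dependence on $L_--1$ as a volume approaches $\frac12$. (iii) The constants 12 and 300 are conservative and do not certify the 36-state experiment of Anonymous (2026). (iv) The results concern global optimizers of the exact operator. They do not address local search, estimation from trajectories or null calibration.

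## AI USE STATEMENT

This paper was written by an AI system. It reports no numerical experiments, and its proofs have not been machine-checked.

## REFERENCES

Anonymous. Timescale identification from k-step transition operators: the structural entropy spectrum. Submission to ICLR 2027, 2026.

P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *Journal of Theoretical Probability*, 9:459–510, 1996.

A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.

S. Fortunato and M. Barthélemy. Resolution limit in community detection. *PNAS*, 104(1):36–41, 2007.

T. Kawamoto and M. Rosvall. Estimating the resolution limit of the map equation in community detection. *Physical Review E*, 91:012809, 2015.

A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Transactions on Information Theory*, 62(6):3290–3339, 2016.

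B. Louf, C. McDiarmid, and F. Skerman. Modularity and graph expansion. arXiv:2312.07521, 2023.

M. Maggioni and J. M. Murphy. Learning by unsupervised nonlinear diffusion. *Journal of Machine Learning Research*, 20(160):1–56, 2019.

C. D. Meyer. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Review*, 31(2):240–272, 1989.

J. M. Murphy and S. L. Polk. A multiscale environment for learning by diffusion. *Applied and Computational Harmonic Analysis*, 57:58–100, 2022.

H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 29(2):111–138, 1961.

## A DEFERRED PROOFS

**Proof of Lemma 1.** The function
$$g(x)=\frac{x\log_2(1/x)}{1-x}=\frac1{\ln2}\int_0^1\frac{x\,ds}{s+(1-s)x}$$
is increasing and concave on $(0,1)$, because each integrand is. Its tangent at $\frac12$ gives
$$g(x)\le1-\beta(1-2x),\qquad\beta=2-\log_2e\in(0.55,0.56).$$
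For $x\le1/64$ the right side can be lowered by $\frac13$, since $g(x)\le6/63<1-\beta-\frac13$. Multiply by $x_a(1-x_a)$ and sum. The resulting term $-\beta\sum_ax_a(1-x_a)(1-2x_a)$ is nonpositive. Indeed, the sum equals $1-3\sum x_a^2+2\sum x_a^3$, the probability that three independent draws from $(x_a)$ are distinct. □

**Proof of Lemma 2.** Drop the subscript $b$ and extend functions on $b$ by zero. Let $\Delta h=Ph-\bar Ph$ for $h$ supported on $b$. Since $\bar P$ dominates $P|_{b\times b}$ and preserves $\pi|_b$,
$$\sum_{j\in b}|\Delta(i,j)|\le\varepsilon\ \text{ for all }i,\qquad\sum_i\pi_i|\Delta(i,j)|=2\pi_jP^*(j,b^c)\le2\varepsilon\pi_j\ \text{ for }j\in b.$$
Hence $\Delta$ has norm at most $2\varepsilon$ on $L^1$ and, by the Schur test, on $L^2$.

Let $f=\mathbf 1_S-x\mathbf 1_b$. It has mean zero, $\|f\|_2^2=Vx(1-x)$ and $\|f\|_1=2Vx(1-x)$. Functions supported on $b$ satisfy $\|h\|_1\le\|h\|_2\le2^{\Lambda/2}\|h\|_1$, and $\bar P$ contracts both norms. So for $s\in\{1,2\}$,
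$$\|\bar P^jf\|_s\le\min\big(1,\,2^{\Lambda/2}e^{-\lfloor j/\tau\rfloor}\big)\|f\|_s .$$
The sum of these factors over $0\le j<k$ is at most $k$. Since $\Lambda\ge1$, it is also at most $\tau(\lceil\Lambda\ln2/2\rceil+e/(e-1))\le3\tau\Lambda$. The mean-zero function
$$z=P^kf-\bar P^kf=\sum_{j=0}^{k-1}P^{k-1-j}\Delta\bar P^jf$$
therefore satisfies $\|z\|_s\le2\varepsilon m\|f\|_s$. In particular,
$$\langle f,P^kf\rangle\le(e^{-\lfloor k/\tau\rfloor}+2\varepsilon m)\,Vx(1-x).$$
If $\psi$ takes values in $[0,1]$ and is constant on $b$, then $\langle\psi,\bar P^kf\rangle=0$, so
$$\langle\psi,P^kf\rangle=\langle\psi-\tfrac12,z\rangle\le\tfrac12\|z\|_1\le2\varepsilon m\,Vx(1-x).$$
The adjoint of $\bar P$ is a closure for $P^*$ with the same $\tau$. Both bounds therefore hold with $K$ in place of $P^k$.

Taking $\psi=\mathbf 1_T$ gives (4). For (3), take $\psi=x\mathbf 1_b+\mathbf 1_T$ in the identity
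$$F(S,S)+2F(S,T)=x^2F(b,b)+2xF(b,T)+\langle f,Kf\rangle+2\langle\psi,Kf\rangle.\qquad□$$

**Proof of Lemma 3.** Write $V,L,\alpha$ for $V_b,L_b,\alpha_b$, and put $p=1-\alpha$. Suppose that at least two modules meet $b$. All sums and maxima below run over these modules. Put $T_a=a\setminus b$ and
$$H=\frac1V\max\Big\{G(b),\ \max_a\big[G(b\cup T_a)-G(T_a)\big]\Big\}\ge pL .$$
Remove $b$ from these modules and reinsert it whole, either alone or joined to one $T_a$, whichever attains $H$. The objective changes by $VH-\sum_a[G(a)-G(T_a)]$. We show that this is positive.

*(i) One module.* Fix $a$ and set $S=a\cap b$, $T=T_a$ and
$$x=\frac{\pi(S)}V,\quad t=\frac{\pi(T)}V,\quad u=\frac{F(b,T)}V,\quad\ell^+=\ell(V(1+t)),\quad w_a=w(V(x+t)).$$
Let $\chi=\mathbf 1\{\pi(a)<v_0\}$. Convexity of $w$ gives the first bound below. The second follows from $w\le\ell$ and $x+t\ge x(1+t)$:
$$w_a\le x\ell^++(1-x)w(Vt),\qquad w_a\le\ell^++\log_2(1/x).\tag{8}$$
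Define
$$Y=\frac{F(T,T)}V\big(w(Vt)-\ell^+\big)+\theta t\,\mathbf 1\{Vt<v_0\}\ge0 .$$
Then
$$(p+2u)\ell^+-Y=\frac{G(b\cup T)-G(T)}V\le H.\tag{9}$$

We claim that
$$\frac{G(a)-G(T)}V\le\frac{F(S,S)+2F(S,T)}V\,w_a-xY+\theta x(1+t)\chi .$$
For the terms containing $F(T,T)$, this is the first bound in (8). If $\chi=1$, the terms containing $\theta$ equal $\theta x$ on both sides. If $\chi=0$, the inequality between them follows from $x\le1$.

By (3), the first term on the right is at most $(px^2+2xu)w_a+\xi Mx(1-x)$. Apply the second bound in (8) to $px^2w_a$ and the first to $2xuw_a$. Then use $-xY\le-x^2Y$ and (9) to obtain
$$\frac{G(a)-G(T)}V\le x^2H+px^2\log_2\frac1x+x(1-x)\big[2u\,w(Vt)+\xi M\big]+\theta x(1+t)\chi.\tag{10}$$

*(ii) The error terms.* We have $u\le\alpha$ and $u\le\eta t$. Since $y\log_2(1/y)<0.55$ for all $y>0$,
$$2u\,w(Vt)\le2uL+2u\log_2(\eta/u)\le2\alpha L+1.1\,\eta$$
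when $u>0$. The final bound is trivial when $u=0$. If $\chi=1$, then $x+t<1/64$, so $x\le1/64$ and $1+t\le\frac{64}{63}(1-x)$.

*(iii) Summation.* Let $D=\sum_ax_a(1-x_a)=1-\sum_ax_a^2>0$. Let $D_0\le D$ be the same sum over modules with $\chi=1$. Summing (10) and using Lemma 1 gives
$$\sum_a\frac{G(a)-G(T_a)}V\le H(1-D)+D\big[p+2\alpha L+1.1\eta+\xi M\big]+D_0\Big(\frac{64}{63}\theta-\frac p3\Big).$$
Finally, $H-p-2\alpha L\ge(L-1)-\alpha(3L-1)$. By (5), the right side is strictly less than $H$. □

**Proof of Lemma 4.** Let $\bar P$ be the direct sum of the closures, and let $\Pi$ be conditional expectation given the block. As in Lemma 2, the Schur test gives $\|P-\bar P\|_{2\to2}\le2\varepsilon$. Since $\tau\varepsilon\le1/24$, telescoping gives
$$\|P^\tau-\Pi\|_{2\to2}\le\rho:=e^{-1}+2\tau\varepsilon<\tfrac12.$$
Also $\|\Pi h\|_2^2=\sum_b\langle h,\mathbf 1_b\rangle^2/V_b\le\|h\|_1^2/V_{\min}$. Hence
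$$\|P^\tau h\|_2\le\rho\|h\|_2+\|h\|_1/\sqrt{V_{\min}}.$$
Iterate this $q=\lfloor k/\tau\rfloor$ times from $h=\mathbf 1_a$. The $L^1$ norm remains $v$, and the remaining $k-q\tau$ steps contract $L^2$. Thus
$$\|P^k\mathbf 1_a\|_2\le\rho^q\sqrt v+2v/\sqrt{V_{\min}}.$$
Moreover $\rho^q\le e^{-q}\exp(2ek\varepsilon)\le e^{-q}\exp(e/6)<1.6\,e^{-q}$. The claim follows from $F(a,a)\le\sqrt v\,\|P^k\mathbf 1_a\|_2$. □

**Proof of Lemma 5.** Let $a$ be a union of at least two blocks and put $\ell_a=\ell(\pi(a))$. It suffices to show that
$$Z:=F(a,a)\ell_a-\sum_{c\subseteq a}V_c(1-\alpha_c)L_c<0 .$$
If no block holds more than half the mass of $a$, then $\ell_a\le L_c-1<(1-\alpha_c)L_c$ for each block $c\subseteq a$. The claim follows from $F(a,a)\le\sum_cV_c$.

Otherwise let $b$ be the largest block in $a$, with $V=V_b$ and $L=L_b$. Put $T=a\setminus b$, $t=\pi(T)/V\in(0,1)$ and $y=\log_2(1/t)$. Then
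$$F(a,a)=F(b,b)+F(T,b)+F(T,a)\le F(b,b)+\sum_{c\subseteq T}V_c(1+\alpha_c).$$
Using $\alpha_c<1/L_c$ for every block, and $L-\ell_a=\log_2(1+t)\ge t$, we get
$$Z<-Vt\Big(1-\frac1L\Big)+\sum_{c\subseteq T}V_c\Big(\ell_a+\frac{\ell_a}{L_c}-L_c+1\Big).$$
The last bracket decreases in $L_c$, and $L_c\ge L+y$. It is therefore at most $2-d\,(1+1/(L+y))$, where
$$d=L+y-\ell_a=\log_2(1+1/t)\ge1+y/2$$
by the inequality $1+1/t\ge2/\sqrt t$. Since $\sum_{c\subseteq T}V_c=Vt$ and $L>1$,
$$\frac Z{Vt}<\frac1L-\frac y2-\frac{1+y/2}{L+y}=-\frac y2\Big(1-\frac{2-L}{L(L+y)}\Big)\le0.\qquad□$$

**Proof of Theorem 1.** Put $q=\lfloor k/\tau\rfloor$. From $k\ge t_{\rm fast}$ we have $q\ge3$ and
$$e^{-q}\Lambda\le(L_--1)/12.\tag{11}$$

*Part (i), case (A).* Here $k\varepsilon\le1/12$, so Lemma 4 applies. Take
$$v_0=V_{\min}/64,\qquad\theta=1.6\,e^{-q}\Lambda+0.27.$$
For a nonempty set $a$ of volume $v<v_0$, put $y=v/v_0$. Then $\ell(v)-w(v)\le\log_2(1/y)\le\Lambda$. Since $\sqrt y\log_2(1/y)<1.07$, Lemma 4 gives
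$$F(a,a)\big(\ell(v)-w(v)\big)\le v\Big(1.6\,e^{-q}\Lambda+\tfrac14\sqrt y\log_2\tfrac1y\Big)\le\theta v .$$
Thus $\sum_aG(a)\ge\mathrm{SI}$ on every partition, with equality when all modules are unions of blocks.

Apply Lemma 3 to each block. By (2) we may take $\eta=k\varepsilon$, by Lemma 2 we may take $\xi=e^{-q}+6k\varepsilon$, and we may take $M=\min(\Lambda,L_++7.45)$. Because $\frac{64}{63}\cdot0.27<\frac{11}{36}\le(1-\alpha_b)/3$, the positive part in (5) is at most $1.63\,e^{-q}\Lambda$. By (A) and (11), the left side of (5) is at most
$$9k\varepsilon(L_++5)+2.63\,e^{-q}\Lambda\le\Big(\frac34+\frac{2.63}{12}\Big)(L_--1)<L_b-1 .$$
So every maximizer of $\sum_aG(a)$ consists of unions of blocks, and the two objectives have the same maximum. Every optimizer of SI then also maximizes $\sum_aG(a)$, which proves (i).

*Part (i), cases (B) and (C).* Apply Lemma 3 to SI itself, with $\theta=0$, $M=\Lambda$ and $\xi=e^{-q}+18\varepsilon\tau\Lambda$. Let $\alpha_+=\max_c\alpha_c$. For $T\subseteq b^c$, apply (4) in each block $c\ne b$ to the pair $(T\cap c,\,b)$ and sum. This shows that we may take $\eta=\alpha_++6\varepsilon\tau\Lambda$. By (7) and (11),
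$$1.1\eta+\xi M\le1.1\alpha_++\frac{L_--1}{12}+25\,\varepsilon\tau\Lambda^2\le1.1\alpha_++\frac{L_b-1}6 .$$
It remains to check that $\alpha_b(3L_b-1)+1.1\alpha_+<\frac56(L_b-1)$.

In case (B), $\alpha_+\le k\phi\le(L_b-1)/(4L_b)$. The left side is then at most $3.1L_b\alpha_+\le0.775(L_b-1)$.

In case (C), every block has $\alpha_c<1/L_c\le1/5$. The left side is then below $3.22$, and the right side is at least $10/3$.

*Part (ii).* By (2), $\alpha_bL_b\le k/t_{\rm slow}<1$ for every block. Part (i) and Lemma 5 leave $R$ as the only optimizer. The bound on its value follows from $\sum_bV_bL_b-\mathrm{SI}(k;R)=\sum_bV_b\alpha_bL_b$. □

**Proof of Corollary 1.** Optimality on $W_j$ is Theorem 1(ii). Suppose that $i<j$, $k\in W_i$, $k'\in W_j$ and $k'\le k$. Then $k'<t_{\rm slow}(R_i)$, so Lemma 5 gives $\mathrm{SI}(k';R_i)>\mathrm{SI}(k';R_j)$, a contradiction.

Under the last hypothesis $L_-\ge2$, so $12\,\varepsilon(L_++5)\,t_{\rm fast}\le1$. Hence $t_{\rm fast}\le t_{\rm agg}$ and $t_{\rm fast}<t_{\rm slow}$, which gives $t_{\rm fast}\in W_j$. □

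**Proof of Theorem 2.** Apply Lemma 3 to SI itself, with $\theta=0$, $\eta=k\varepsilon_b\ge\alpha_b$, $M=\Lambda_b$ and $\xi$ from Lemma 2. The left side of (5) is at most
$$3.1L_b\eta+\xi\Lambda_b\le\Big(\frac{3.1}7+\frac1{12}+\frac25\Big)(L_b-1)<L_b-1 .$$
So every optimizer has a module $b\cup T$ with $T\subseteq b^c$.

Now assume $\eta(2L_b+1)\le1$, and suppose that $t=\pi(T)/V_b>0$. Put $\ell^+=\ell(V_b(1+t))<L_b$. By (2),
$$F(b,T)\le\eta V_b\min(1,t)\le\eta V_b\log_2(1+t).$$
Separating $b$ from $T$ does not decrease the weight on $F(T,T)$. It therefore raises SI by at least
$$F(b,b)\log_2(1+t)-2F(b,T)\ell^+\ge V_b\log_2(1+t)\,\big(1-\eta-2\eta\ell^+\big)>0 .$$
This contradicts optimality, so $T$ is empty. □
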